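# Ranking losses with connected argmins are discounted gains: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Many ranking systems estimate one utility per item and sort the estimates. Calauzènes and Usunier proved that this method is consistent for a ranking loss exactly when its inner risks have connected argmins or, equivalently, connected sublevel sets. We give a short, self-contained proof of their theorem, including the explicit utility function and the extension to top-$K$ ranking and subset selection. The proof has two steps. First, up to positive scaling and shifts, the inner risks form a vector space. Second, in that space, the intermediate value theorem gives the exact cost of swapping two items. The argument also yields a stronger conclusion: the losses in question are discounted cumulative gains, up to a term that does not depend on the prediction.

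## 1 Introduction

A score-and-sort ranker assigns a number to each item and lists the items from the highest number to the lowest. A simple way to train it is to turn the supervision into one utility per item and to fit these utilities by least squares. With unlimited data, the ranker then sorts by expected utility. Whether this is optimal depends on the loss used for evaluation.

The answer is positive for the Discounted Cumulative Gain (DCG) and its variants [5, 9, 1]. Negative results began with Duchi et al. [6] for the pairwise disagreement. Calauzènes et al. [4] then ruled out all convex score-and-sort surrogates for that loss, for the Average Precision and for the Expected Reciprocal Rank. Calauzènes and Usunier [2, Th. 6 and Th. 32] settled the general case: a suitable utility exists if and only if the set of optimal rankings is always connected.

To our knowledge, theirs is the only proof of this theorem. It converts connectedness into paths of adjacent transpositions and builds a sequence of distributions whose minimizers follow a run of bubble sort. Two tie-breaking lemmas then give a monotonicity property, from which a case analysis recovers the utility [2, App. A–C]. This paper asks: *can the loss be computed directly from the connectedness of its argmins?*

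In Section 3, we show that it can. The proof in [2] determines the *sign* of the change in risk when two items are swapped. We determine its *value*, which turns out to be easier. The value shows that the loss is a DCG, and the theorem follows. In Section 4, we deduce a linear-algebraic test for the existence of a utility. No result of [2] is used in our proofs.

Several ingredients have earlier sources. The use of the rearrangement inequality [7, Th. 368] for DCG-type losses is standard [5, 9, 1]. Summing over all relabelings to obtain negative weights is familiar from Young's characterization of scoring rules in voting [10]. Tilting a risk until its minimizer changes, and summing swap costs to obtain the utility, are ideas from [2, Lemma 38 and Th. 42]. For the easy implication, from a utility to connected argmins, we specialize the perturbation argument of [4, Th. 2] and [2, Th. 28] to the square loss. The new step is Lemma 5.

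## 2 Preliminaries: Sorting, utilities and ranking losses

### 2.1 Predictions and sorting

**Rank vectors.** The items are $[n]=\{1,\dots,n\}$. A prediction is a vector $z$, where $z_i$ is the rank of item $i$ and rank 1 is best. The prediction space $\mathcal Z$ is the set of all rearrangements of a fixed vector $\rho\in[n]^n$ whose smallest entry is 1. The main examples are:

- full ranking, with $\rho=(1,2,\dots,n)$;
- top-$K$ ranking, with $\rho=(1,\dots,K,K+1,\dots,K+1)$;
- selection of $K$ items, with $\rho=(1,\dots,1,K+1,\dots,K+1)$.

Appendix A checks that this notation covers every prediction space allowed in [2]. If $\rho$ is constant, there is only one prediction and Theorem 3 is trivial. We therefore assume that $\rho$ is not constant. In particular, $n\ge2$.

A permutation $\pi\in\mathfrak S_n$ relabels the items by $(\pi z)_{\pi(i)}=z_i$. Thus the transposition $\tau_{ij}$ exchanges the ranks of $i$ and $j$, and $\mathcal Z$ is a single orbit of $\mathfrak S_n$.

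**Sorting.** The predictions compatible with scores $s\in\mathbb R^n$ form the nonempty set

$$\operatorname{pred}(s)=\{z\in\mathcal Z:\ \forall i,j,\ \ s_i>s_j\Rightarrow z_i\le z_j\}.$$

For $S\subseteq\mathbb R^n$, we write $\operatorname{pred}(S)=\bigcup_{s\in S}\operatorname{pred}(s)$.

In any member of $\operatorname{pred}(s)$, the items with the highest score receive the smallest entries of $\rho$, those with the next score receive the next entries, and so on. Hence $\operatorname{pred}(s)$ is obtained from any one of its members by permuting ranks among items of equal score. In particular,

$$\operatorname{pred}(-z)=\{z\}\qquad\text{for all } z\in\mathcal Z. \tag{1}$$

### 2.2 Inner risks and utilities

Let $\mathcal Y$ be a finite set of supervision signals and $\mathcal Q$ the set of distributions on $\mathcal Y$. A loss $L:\mathcal Y\times\mathcal Z\to\mathbb R$ has *inner risk* $\ell(q,z)=\mathbb E_q[L(Y,z)]$, with sublevel sets

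$$\operatorname{lev}_\epsilon\ell(q,\cdot)=\{z:\ell(q,z)-\min\ell(q,\cdot)<\epsilon\}.$$

A map $u:\mathcal Y\to\mathbb R^n$ is a *utility function* for $L$ if its expectation $U(q)=\mathbb E_q[u(Y)]$ satisfies

$$\operatorname{pred}(U(q))\subseteq\operatorname{argmin}\ell(q,\cdot)\qquad\text{for all }q\in\mathcal Q.$$

This is the same as calibration of the square loss $\|s-u(y)\|^2$, which requires that, for each $q$, all scores with small enough excess square risk give only optimal predictions. Indeed, that excess risk is $\|s-U(q)\|^2$, and $\operatorname{pred}(s)\subseteq\operatorname{pred}(U(q))$ for $s$ near $U(q)$, because strict inequalities between coordinates persist.

A loss that has a utility function is *compatible with expected utility* (CEU).

### 2.3 Ranking losses and their discount

We use the hypotheses of [2, Def. 3, (A2), (A3)] without change.

**Definition 1** (Ranking loss). *$L$ is a* ranking loss *if it satisfies both conditions below.*

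- *(Symmetry) For all $q\in\mathcal Q$ and $i,j\in[n]$, there is $q'\in\mathcal Q$ such that $\ell(q,z)=\ell(q',\tau_{ij}z)$ for all $z$.*
- *(Preferred item) For each $i$, there is $q^{(i)}\in\mathcal Q$ such that $\ell(q^{(i)},\cdot)$ is unchanged by transpositions of items other than $i$, and $z_i<z'_i$ implies $\ell(q^{(i)},z)<\ell(q^{(i)},z')$.*

From now on, $L$ is a ranking loss. Two predictions that give item 1 the same rank differ by a permutation of the other items. Therefore

$$\ell(q^{(1)},z)=-w(z_1)$$

for a strictly decreasing function $w$ on the entries of $\rho$. We call $w$ the *discount* and write $W(z)=(w(z_1),\dots,w(z_n))$. For every $s\in\mathbb R^n$,

$$\langle s,W(\tau_{ij}z)\rangle-\langle s,W(z)\rangle=-(s_i-s_j)\big(w(z_i)-w(z_j)\big). \tag{2}$$

If $z\notin\operatorname{pred}(s)$, then (2) is positive for some pair $i,j$. Also, $\langle s,W(\cdot)\rangle$ is constant on $\operatorname{pred}(s)$, whose members differ only among items of equal score. This proves the rearrangement inequality in the form we need:

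$$\operatorname{pred}(s)=\operatorname*{argmax}_{z\in\mathcal Z}\ \langle s,W(z)\rangle. \tag{3}$$

## 3 Connectedness and discounted gains

**Definition 2** ([2, Def. 5 and Def. 17]). *A set $\zeta\subseteq\mathcal Z$ is* connected *if $\zeta=\operatorname{pred}(S)$ for some connected $S\subseteq\mathbb R^n$.*

The candidate utility of [2] is

$$\tilde u_i(y)=-\sum_{z\in\mathcal Z:\ z_i=1}L(y,z),\qquad\text{with expectation }\tilde U(q)=\mathbb E_q[\tilde u(Y)].$$

**Theorem 3.** *Let $L$ be a ranking loss. The four conditions below are equivalent.*

*(i) $L$ is CEU.*

*(ii) $\operatorname{argmin}\ell(q,\cdot)$ is connected for every $q\in\mathcal Q$.*

*(iii) $\operatorname{lev}_\epsilon\ell(q,\cdot)$ is connected for every $q\in\mathcal Q$ and $\epsilon>0$.*

*(iv) There are $\kappa>0$ and $b:\mathcal Y\to\mathbb R$ such that, for all $y$ and $z$,*

$$L(y,z)=b(y)-\frac1\kappa\sum_{i=1}^n\tilde u_i(y)\,w(z_i).$$

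*When they hold, $\tilde u$ is a utility function for $L$.*

Without (iv), this is Theorem 6 of [2] for full rankings and Theorem 32 of [2] in general. Condition (iv), which is not stated in [2], says that $L$ is a DCG with gains $\tilde u/\kappa$ and discount $w$. We prove two lemmas and then the theorem.

### 3.1 Inner risks form a vector space

Mixing distributions lets us add inner risks. Symmetry also lets us subtract them. Define

$$V=\{a\,\ell(q,\cdot)+b:\ a>0,\ b\in\mathbb R,\ q\in\mathcal Q\}.$$

Each member of $V$ has the same argmin as some inner risk.

**Lemma 4.** *$V$ is a vector space. It is stable under $f\mapsto f\circ\pi$ for every $\pi\in\mathfrak S_n$, and it contains $z\mapsto w(z_i)$ for every $i$.*

*Proof.* By definition, $V$ is stable under positive scaling and under adding constants. It is stable under sums because $\mathcal Q$ is convex. Symmetry makes it stable under transpositions, hence under all permutations.

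Let $f\in V$. Since $\mathcal Z$ is a single orbit, $\sum_{\pi}f\circ\pi$ is a constant $C$. Therefore

$$-f=\sum_{\pi\ne\mathrm{id}}f\circ\pi-C\ \in V,$$

and $V$ is a vector space. It contains $-\ell(q^{(1)},\cdot)$, which is $z\mapsto w(z_1)$. Relabeling gives the other items. $\square$

### 3.2 Connected argmins and the cost of a swap

The next lemma is the only place where the hypothesis of connected argmins is used. The idea is that a nonzero function that changes sign under $\tau_{ij}$ cannot have a connected argmin containing both orders of $i$ and $j$.

**Lemma 5** (Cost of a swap). *Assume (ii). For every $f\in V$ and $i\ne j$, there is $c\in\mathbb R$ such that*

$$f(\tau_{ij}z)-f(z)=c\,\big(w(z_i)-w(z_j)\big)\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* Write $\tau=\tau_{ij}$. For $c\in\mathbb R$, let

$$g_c(z)=f(\tau z)-f(z)-c\,\big(w(z_i)-w(z_j)\big).$$

Then $g_c(\tau z)=-g_c(z)$, and $g_c\in V$ by Lemma 4. The sets $\mathcal Z^+=\{z:z_i<z_j\}$ and $\mathcal Z^-=\{z:z_i>z_j\}$ are nonempty. The factor $w(z_i)-w(z_j)$ is positive on the first and negative on the second. So the continuous function

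$$c\ \mapsto\ \min_{\mathcal Z^+}g_c-\min_{\mathcal Z^-}g_c$$

tends to $\mp\infty$ as $c\to\pm\infty$. Choose $c$ where it vanishes, and put $g=g_c$. We show that $g=0$.

Suppose not. Since $g\circ\tau=-g$, the minimum $m$ of $g$ is negative. Outside $\mathcal Z^+\cup\mathcal Z^-$ we have $\tau z=z$, so $g(z)=0$. By the choice of $c$, the minimum is therefore attained both in $\mathcal Z^+$ and in $\mathcal Z^-$.

By (ii), $\operatorname{argmin}g=\operatorname{pred}(S)$ for a connected set $S$. A minimizer in $\mathcal Z^+$ comes from a point of $S$ with $s_i\ge s_j$, and one in $\mathcal Z^-$ comes from a point with $s_i\le s_j$. Hence some $s\in S$ has $s_i=s_j$. Take $z\in\operatorname{pred}(s)$. Then $\tau z\in\operatorname{pred}(s)$ as well, so

$$m=g(\tau z)=-g(z)=-m,$$

which contradicts $m<0$. $\square$

### 3.3 Proof of the main result

*Proof of Theorem 3.*

**(ii) ⇒ (iv).** Fix $y$ and $i\neq j$, and apply Lemma 5 to $f=L(y,\cdot)$. Sum the resulting identity over $\{z:z_i=1\}$, which $\tau_{ij}$ maps bijectively onto $\{z:z_j=1\}$. We obtain

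$$\tilde u_i(y)-\tilde u_j(y)=c\,\kappa,\qquad\text{where }\ \kappa=\sum_{z:\ z_i=1}\big(w(1)-w(z_j)\big).$$

By relabeling, $\kappa$ is the same for all pairs $i\ne j$. It is positive, since its terms are nonnegative and some $z$ has $z_i=1<z_j$. Thus $c=(\tilde u_i(y)-\tilde u_j(y))/\kappa$. Comparing Lemma 5 with (2), we see that

$$z\mapsto L(y,z)+\frac1\kappa\langle\tilde u(y),W(z)\rangle$$

is unchanged by every transposition. Since $\mathcal Z$ is a single orbit, this function is a constant $b(y)$.

**(iv) ⇒ (i), with utility $\tilde u$.** Taking expectations gives

$$\ell(q,z)=\mathbb E_q[b(Y)]-\frac1\kappa\langle\tilde U(q),W(z)\rangle. \tag{4}$$

By (3), $\operatorname{argmin}\ell(q,\cdot)=\operatorname{pred}(\tilde U(q))$.

**(i) ⇒ (ii).** Let $u$ be a utility function, and let $z$ minimize $\ell(q,\cdot)$. The function $z'\mapsto\langle z,W(z')\rangle$ lies in $V$ by Lemma 4. By (1) and (3), its only minimizer is $z$. So $z$ is the only minimizer of $\ell(q',\cdot)$ for some $q'\in\mathcal Q$.

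It is then the only minimizer for $q_t=(1-t)q+tq'$ whenever $0<t\le1$, which forces $z\in\operatorname{pred}(U(q_t))$. The set $\{s:z\in\operatorname{pred}(s)\}$ is closed by (3), so letting $t\to0$ gives $z\in\operatorname{pred}(U(q))$. Therefore $\operatorname{argmin}\ell(q,\cdot)=\operatorname{pred}(U(q))$, which is the image of a single point and hence connected.

**(iv) ⇒ (iii).** Let $\zeta=\operatorname{lev}_\epsilon\ell(q,\cdot)$. Let $S$ be the union, over $z\in\zeta$, of the segments from $-z$ to $\tilde U(q)$. These segments share an endpoint, so $S$ is connected. By (1), the endpoints $-z$ predict exactly $\zeta$.

It remains to consider $z'\in\operatorname{pred}\big((1-t)(-z)+t\,\tilde U(q)\big)$ with $z\in\zeta$ and $0<t\le1$. Put $d=W(z')-W(z)$. Applying (3) at this point and at $-z$ gives

$$(1-t)\langle -z,d\rangle+t\,\langle\tilde U(q),d\rangle\ge0\qquad\text{and}\qquad\langle -z,d\rangle\le0.$$

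Hence $\langle\tilde U(q),d\rangle\ge0$. By (4), $\ell(q,z')\le\ell(q,z)$, so $z'\in\zeta$. Thus $\zeta=\operatorname{pred}(S)$.

**(iii) ⇒ (ii).** Since $\mathcal Z$ is finite, $\operatorname{lev}_\epsilon\ell(q,\cdot)=\operatorname{argmin}\ell(q,\cdot)$ for small enough $\epsilon$. $\square$

## 4 Recognizing CEU losses

Conditions (i)–(iii) quantify over all distributions. Condition (iv) reduces them to computing the rank of one matrix.

**Corollary 6.** *A ranking loss $L$ is CEU if and only if the functions $L(y,\cdot)$, $y\in\mathcal Y$, together with the constants, span a space of dimension $n$.*

*Proof.* By Lemma 4, this span is $V$, and it contains

$$V_0=\{b-\langle s,W(\cdot)\rangle:\ b\in\mathbb R,\ s\in\mathbb R^n\}.$$

By (2), $\langle s,W(\cdot)\rangle$ is constant exactly when all coordinates of $s$ are equal. Hence $\dim V_0=n$.

If $L$ is CEU, then (iv) gives $V=V_0$. Conversely, if $V=V_0$, we can write $L(y,z)=b(y)-\langle u(y),W(z)\rangle$ for some $b$ and $u$, and $u$ is a utility function by (3). $\square$

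The closest earlier results concern the convex calibration dimension of Ramaswamy and Agarwal [8], which allows any decoder in place of sorting. In their response to the reviews of [2], Calauzènes and Usunier [3] observed that symmetry makes a lower bound of [8] applicable to ranking losses. A convex calibrated surrogate then needs a number of dimensions at least equal to the affine dimension of the loss minus one. Corollary 6 gives a necessary and sufficient condition of this kind for regression followed by sorting.

## 5 Discussion and conclusion

The original argument moves between distributions while preserving inequalities between risks, which requires it to track paths and ties. Once inner risks can be subtracted, the connectedness hypothesis can be applied to a single well-chosen difference of risks. Lemmas 4 and 5 thereby replace the path characterization of connectedness, the bubble sort constructions, the tie-breaking lemmas and the strict monotonicity results [2, Lemmas 15 and 36–40, Cor. 41]. Predictions with ties need no separate argument.

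The proof also explains why a hypothesis on minimizers controls all sublevel sets. The hypothesis applies to every function in a vector space, and this determines the loss at every prediction, optimal or not.

## A Weak orders as rank vectors

This appendix translates the notation of [2] into ours. There, a ranking is a permutation $\sigma$, with $\sigma(k)$ the item in position $k$. The set $\operatorname{argsort}(s)$ consists of the rankings along which $s$ is nonincreasing. For full rankings, the translation is $z_i=\sigma^{-1}(i)$, and Theorem 3 gives [2, Th. 6].

In the general setting [2, (A1)], the prediction space is a partition $\mathcal P$ of $\mathfrak S_n$. Each block has the form $\operatorname{argsort}(t)$ for some $t\in\mathbb R^n$, and $\mathcal P$ is stable under $P\mapsto\tau_{ij}P=\{\tau_{ij}\sigma:\sigma\in P\}$. Scores $s$ predict the blocks that meet $\operatorname{argsort}(s)$. The rank of item $i$ in a block $P$ is

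$$z_i(P)=1+|\{j:\ j\text{ precedes }i\text{ in every }\sigma\in P\}|.$$

**Lemma 7.** *The map $P\mapsto z(P)$ commutes with relabeling and is a bijection from $\mathcal P$ onto the rearrangements of one vector $\rho$ with smallest entry 1. A block $P$ meets $\operatorname{argsort}(s)$ if and only if $z(P)\in\operatorname{pred}(s)$.*

*Proof.* If $P=\operatorname{argsort}(t)$, then $z_i(P)=1+|\{j:t_j>t_i\}|$. So the smallest rank is 1, and $P=\operatorname{argsort}(-z(P))$, which proves injectivity.

Transpositions generate $\mathfrak S_n$, so $\pi P=\{\pi\sigma:\sigma\in P\}$ is a block for every $\pi$. The definition of rank gives $z(\pi P)=\pi z(P)$. For $\sigma\in P$ and $\sigma'\in P'$, the block $\sigma'\sigma^{-1}P$ contains $\sigma'$ and hence equals $P'$. The image of $\mathcal P$ is therefore a single orbit.

Finally, let $z=z(P)$. The block $P$ meets $\operatorname{argsort}(s)$ exactly when the items can be listed with $s$ nonincreasing and $z$ nondecreasing. Such a list forces $s_i>s_j\Rightarrow z_i\le z_j$. Conversely, if this implication holds for all $i,j$, we obtain such a list by sorting by decreasing $s$ and breaking ties by increasing $z$. $\square$

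Under this bijection, assumptions (A2) and (A3) of [2] become Definition 1. The notions of connectedness and the formulas for $\tilde u$ also coincide. Theorem 3 therefore gives [2, Th. 32] in full.

**Remark 8.** When predictions have ties, the new proof also repairs a step of the original one. Suppose that $z$ is the unique minimizer for $q$, that $k,l$ are adjacent in some permutation of its block, and that $\{i,j\}\ne\{k,l\}$. Lemma 38 of [2] asserts that some $q'$ has unique minimizer $\tau_{kl}z$ and preserves every strict inequality $\ell(q,z')>\ell(q,\tau_{ij}z')$.

Consider the selection of two items out of three, with $\mathcal Y=\{0,1\}^3$ and loss equal to minus the number of relevant items selected. This is a CEU ranking loss. Take $\mathbb E_q[Y_1]>\mathbb E_q[Y_2]>\mathbb E_q[Y_3]$, $\{k,l\}=\{1,3\}$ and $\{i,j\}=\{1,2\}$. The assertion would make the selection $\{2,3\}$ optimal for $q'$ and also strictly worse than $\{1,3\}$, which is impossible. This example does not concern full rankings, and Theorem 3 shows that [2, Th. 32] is true as stated.
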